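\documentclass[letterpaper,10pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb}

\newcounter{thm}
\newcommand{\thm}{\medskip\refstepcounter{thm}{\bf Theorem \arabic{thm}. }}
\newcounter{lem}
\newcommand{\lem}{\medskip\refstepcounter{lem}{\bf Lemma \arabic{lem}. }}
\newcounter{dfn}
\newcommand{\dfn}{\medskip\refstepcounter{dfn}{\bf Definition \arabic{dfn}. }}
\newcounter{asm}
\newcommand{\asm}{\medskip\refstepcounter{asm}{\bf Assumption \arabic{asm}. }}
\newcounter{rmk}
\newcommand{\rmk}{\medskip\refstepcounter{rmk}{\bf Remark \arabic{rmk}. }}
\newcommand{\R}{{\mathbb R}}
\newcommand{\cR}{{\mathcal R}}
\newcommand{\cN}{{\mathcal N}}
\newcommand{\cV}{{\mathcal V}}
\newcommand{\bu}{{\bf u}}
\newcommand{\bv}{{\bf v}}
\newcommand{\bx}{{\bf x}}

\title{\LARGE\bf Liveness, Degree, and Existence of Trajectories\\ in Dissipative Networks of Arbitrary Size}
\author{Claude}
\date{Autonomous unpublished manuscript}

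\begin{document}
\maketitle

\begin{abstract}
The question of which dissipative systems can serve as building blocks of arbitrarily large scattering-based networks is addressed. Dissipation inequalities bound the trajectories of a network, but do not show that any exist. The subsystems considered are finite-dimensional input-output systems with quadratic supply rates, radially unbounded $C^1$ storage functions, locally Lipschitz feedthrough, and a growth bound. They are coupled by linear controllers that satisfy a strict dissipation inequality. If each subsystem satisfies the liveness condition and has nonzero Brouwer degree, then every network is shown to have global Carath\'eodory trajectories from all initial states, for a residual set of continuous inputs. Both conditions are also necessary, provided that one available subsystem has a single-valued continuous scattering characteristic which is not nonexpansive, as a tunnel diode does. The need for liveness may appear only beyond any prescribed size, and is derived from Nishida's nilpotence theorem. A live supply rate forces a nonzero degree exactly when its output block is negative semidefinite. Finally, the largest class of implicit subsystems that can be added to the live systems of nonzero degree without losing solvability of the loop equations is identified, and is shown to be closed under interconnection.
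\end{abstract}

\section{Introduction}
Dissipativity~\cite{willems72} reduces the stability analysis of a large network to a calculation with the supply rates of its parts~\cite{moylanhill}. When these supply rates do not fit together, scattering transformations can be inserted so that they do~\cite{andersonspong,usova}. Polushin~\cite{polushin} recently gave a recursive form of this construction. His subsystems satisfy a realizability condition and the {\it liveness} condition of~\cite{willemstrentelman}, which requires the supply rate to have as many negative eigenvalues as there are outputs. For two such subsystems, he designs a dynamic scattering controller whose closed loop has finite ${\mathcal L}_2$-gain and a supply rate of the same kind. The aim is to build networks of unlimited size. That aim requires one further property: the interconnection must respond to its inputs. A scattering controller closes algebraic loops, and the estimates of~\cite{polushin} apply only to those trajectories that exist. Section~\ref{SecExamples} shows that, under the assumptions of~\cite{polushin}, there may be none for some inputs.

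Existence of trajectories is commonly assumed in stability theory~\cite{megretskirantzer}; see~\cite{freeman} for a study of this assumption. The standard ways of proving it use maximal monotonicity~\cite{minty,camlibel}, incremental bounds~\cite{chaffey}, or convexity of the solution sets of the algebraic equations~\cite{pangstewart}. None of these properties follows from dissipativity. Degree theory gives classical sufficient conditions for the algebraic equations to have a solution~\cite{chuawang}. That solution may have to jump as the state moves~\cite{sastrydesoer}, however, so it need not generate a trajectory.

In this paper, necessary and sufficient conditions are given for a library of dissipative subsystems to support networks of every size. The subsystems are finite-dimensional and satisfy the regularity assumptions of Sections~\ref{SecDiss} and~\ref{SecProblem}. The controllers are all linear systems that satisfy the dissipation inequality behind the design in~\cite{polushin}. The main result, Theorem~\ref{ThmMain}, involves two conditions, both checked on one input-output subsystem at a time: liveness, and nonvanishing of a Brouwer degree. They guarantee that every network has global trajectories from all initial states for a residual set of continuous inputs. In this statement, ``a residual set of'' cannot be replaced by ``all''. The conditions are also necessary if the library contains one {\it amplifier}, such as a non-monotone Lipschitz passive resistor. This proviso cannot be removed.

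The necessity of liveness is not a matter of counting equations. A nonlinear subsystem may have more negative eigenvalues than outputs, and any prescribed number of its copies may still give solvable loop equations (Theorem~\ref{ThmScale}). In the presence of amplifiers, some larger number always fails. In one explicit example, three copies always succeed and four do not. Theorem~\ref{ThmSupply} identifies the live supply rates for which the degree need not be checked. Theorem~\ref{ThmClosure} gives a class of subsystems for which solvability is inherited at every step of a modular design.

Several ideas are taken from other fields. Stable homotopy is a known substitute for the degree in underdetermined equations~\cite{nirenberg}. The closest earlier converse is due to Franek and Kr\v{c}\'al~\cite{franek}, who characterize the solvability of one system of equations under all continuous perturbations of a given size by an extension problem. Here, the perturbation must instead be built from given subsystems and a linear controller that passes the stability test. Stable invariants that multiply under gluing, and therefore vanish once enough pieces are joined, occur in Bauer's work on four-manifolds~\cite{bauer}. The topological input is Nishida's theorem~\cite{nishida}. The principle that irregular forcing can restore existence for differential equations is familiar from~\cite{catellier}.

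Section~\ref{SecDiss} fixes the class of systems, and Section~\ref{SecProblem} states the problem. An index of a subsystem is introduced in Section~\ref{SecIndex}, together with the technical results. The theorems are proved in Section~\ref{SecMain}. Examples and conclusions follow in Sections~\ref{SecExamples} and~\ref{SecConcl}. Appendix~\ref{AppProofs} contains the longer proofs, and Appendix~\ref{AppTop} states the results quoted from topology.

\section{Dissipative Systems}\label{SecDiss}
A {\it subsystem} $\Sigma$ with state $x\in\R^n$ and manifest variables $w\in\R^q$ is a closed set ${\mathfrak M}\subset\R^n\times\R^n\times\R^q$, whose points are written $(x,\dot x,w)$. The memoryless case $n=0$ is allowed. A {\it trajectory} is a locally absolutely continuous $x(\cdot)$ and a measurable, locally bounded $w(\cdot)$ such that $(x(t),\dot x(t),w(t))\in{\mathfrak M}$ for almost all $t$. Thus trajectories are understood in the sense of Carath\'eodory, and $w$ may jump. The {\it constraint set} at the state $x$ is
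\begin{equation*}
\cR(x):=\{w \mid (x,\dot x,w)\in{\mathfrak M}\mbox{ for some }\dot x\}.
\end{equation*}

\dfn A subsystem is an {\it input-output subsystem} if $w=(\eta,y)\in\R^m\times\R^p$, $m,p\ge1$, and ${\mathfrak M}$ is given by
\begin{equation*}
\dot x=f(x,\eta),\qquad y=h(x,\eta),
\end{equation*}
where $f$ and $h$ are continuous and each $h(x,\cdot)$ is locally Lipschitz. $\square$

\dfn A subsystem is {\it dissipative} with supply rate $s(w)=w^TWw$, $W=W^T$, and $C^1$ storage function $V\ge0$ if $\nabla V(x)^T\dot x\le s(w)$ on ${\mathfrak M}$. $\square$

\medskip
The supply rate is regarded as part of the data of a subsystem. Let $l:=n_-(W)$ be the number of negative eigenvalues of $W$, and let $k:=q-l$. An input-output subsystem is {\it live} if $l=p$. As in~\cite{polushin}, an orthonormal basis of eigenvectors of $W$ defines scattering coordinates $(\bu,\bv)\in\R^k\times\R^l$ on $\R^q$, in which
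\begin{equation}\label{Scatt}
s(\bu,\bv)=\bu^T\Lambda^+\bu-\bv^T\Lambda^-\bv,\qquad \Lambda^+\succeq0,\quad\Lambda^-\succ0 .
\end{equation}
A vector will be identified with its scattering coordinates.

\section{Problem Statement and Assumptions}\label{SecProblem}
The following two assumptions are imposed on all subsystems.

\asm\label{As1} The subsystem is dissipative with a quadratic supply rate and a radially unbounded storage function. $\square$

\asm\label{As2} There is a continuous function $c_f$ such that $|\dot x|\le c_f(x)(1+|w|)$ on ${\mathfrak M}$. $\square$

\medskip
They imply that $\cR=\cR(x)$ is closed and satisfies
\begin{equation}\label{Cone}
s(w)\ge-c\,(1+|w|)\qquad\mbox{for all }w\in\cR ,
\end{equation}
where $c$ can be chosen uniformly for $x$ in a compact set.

Given $\Sigma_1,\dots,\Sigma_N$, stack their manifest variables into $w$. For weights $\theta_i>0$, the total supply rate $s:=\sum\theta_is_i$ has the form~\eqref{Scatt} in the stacked scattering coordinates, and $\cR:=\prod\cR_i(x_i)$ satisfies~\eqref{Cone}. The symbols $q,k,l,m,p$ then denote total dimensions. The controller has manifest variables $\zeta=(\bu,\bv)$, and is connected to the subsystems and to an external input $\chi\in\R^q$ by
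\begin{equation}\label{Net}
\dot\xi=A\xi+B\bv,\qquad \bu=C\xi+D\bv,\qquad w=\zeta+\chi .
\end{equation}

\dfn The controller is {\it admissible} if there exist $\theta_i>0$, $\delta>0$ and $P\succ0$ such that
\begin{equation}\label{Adm}
2\xi^TP(A\xi+B\bv)+s(\zeta)\le-\delta|\zeta|^2,\qquad \zeta=(C\xi+D\bv,\bv),
\end{equation}
for all $\xi$ and $\bv$. Static controllers are allowed. A {\it network} consists of finitely many subsystems and an admissible controller. Its state is $\bx:=(x_1,\dots,x_N,\xi)$. $\square$

\medskip
The controllers of~\cite[Procedure 1]{polushin} are admissible with $\theta_1=\theta_2$. The structure used there results when the components of $\chi$ that are added to outputs are set to zero. Putting $\xi=0$ in~\eqref{Adm} shows that $s$ is negative definite on the subspace $\{\bu=D\bv\}$. At each instant the network must satisfy the {\it loop equation}
\begin{equation}\label{Loop}
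\chi+(C\xi+D\bv,\bv)\in\cR_1(x_1)\times\dots\times\cR_N(x_N).
\end{equation}

\dfn A network is {\it solvable} if~\eqref{Loop} has a solution $\bv$ for every $(\bx,\chi)$. It is {\it generically free} if there is a residual set of inputs $\chi(\cdot)\in C(\R_+,\R^q)$, each of which has a trajectory on $\R_+$ from every initial state. $\square$

\medskip
Here $C(\R_+,\R^q)$ carries the topology of locally uniform convergence. A set is residual if it contains a countable intersection of open dense sets; in particular, it is dense. Part i) of the next lemma is the estimate of~\cite{polushin}.

\lem\label{LemEst} For a network, let $\cV:=\sum\theta_iV_i+\xi^TP\xi$.

i) There is $\gamma_0>0$ such that the network equations imply
\begin{equation}\label{Est}
\nabla\cV(\bx)^T\dot\bx\le\gamma_0|\chi|^2-\tfrac\delta2|\zeta|^2 .
\end{equation}
They also imply $|\zeta|+|\dot\bx|\le \bar c(\bx)(1+|\chi|)$ for a continuous $\bar c>0$.

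ii) If~\eqref{Loop} has no solution at $(\bx_0,\chi_0)$, then there is no trajectory on any interval $[0,T)$ when $\chi(\cdot)$ is continuous and $(\bx(0),\chi(0))$ is close enough to $(\bx_0,\chi_0)$. In particular, a generically free network is solvable.

{\bf Proof:} By Assumption~\ref{As1} and~\eqref{Adm}, the left side of~\eqref{Est} is at most $s(\zeta+\chi)-s(\zeta)-\delta|\zeta|^2$. Young's inequality gives~\eqref{Est}. By Assumption~\ref{As2}, $|\dot\bx|$ is at most $1+|\chi|+|\zeta|$ times a continuous function of $\bx$. Inserting this in~\eqref{Est} gives the bound on $\zeta$, and then the bound on $\dot\bx$. These bounds and the closedness of the sets ${\mathfrak M}_i$ show that the pairs $(\bx,\chi)$ at which~\eqref{Loop} has a solution form a closed set. A continuous path that starts outside this set stays outside for a positive time. $\square$

\medskip
The converse results require one subsystem whose feedthrough is not incrementally dissipative.

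\dfn\label{DefAmp} An input-output subsystem is an {\it amplifier} if there are linear coordinates $(a,b)$ on $\R^q$ with $s=|a|^2-|b|^2$, and a state $x^a$, such that $\cR(x^a)$ is the graph of a continuous map $b=g(a)$ which is defined for all $a$ and is not $1$-Lipschitz. $\square$

\medskip
One example is the saturation with a dead zone,
\begin{equation}\label{Dz}
y=\varphi_0(\eta):=\min\{\max\{\eta-1,0\},1\},\qquad s=\eta^2/4-y^2 .
\end{equation}
Another is any globally Lipschitz, non-monotone, passive resistor $y=h(\eta)$ with $s=\eta y$, such as a tunnel diode. In that case take $a=(\eta+\varepsilon y)/(2\sqrt\varepsilon)$ and $b=(\eta-\varepsilon y)/(2\sqrt\varepsilon)$ with small $\varepsilon>0$.

A {\it library} ${\mathfrak L}$ is any set of subsystems. A network {\it over} ${\mathfrak L}$ is one whose subsystems are copies of members of ${\mathfrak L}$.

\medskip
{\bf Problem:} Determine the libraries of input-output subsystems over which every network is solvable, and those over which every network is generically free. $\square$

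\section{Index of a Dissipative Subsystem}\label{SecIndex}
The large spheres of the subspace $\{\bu=0\}$ avoid the constraint set, by~\eqref{Cone}. The index records whether they can be contracted without crossing it, when extra dimensions are available.

\subsection{Definition and Basic Properties}
Let $\pi^s_*$ denote stable homotopy, and $\pi_j^s$ the $j$-th stable homotopy group of spheres. The facts (F1)--(F5) used below are stated in Appendix~\ref{AppTop}. For a closed set $\cR\subset\R^q$, write
\begin{equation*}
G_l(\cR):=\pi^s_l(\R^q,\R^q\setminus\cR).
\end{equation*}
Let $j\colon\R^l\to\R^q$ be continuous, with $j^{-1}(\cR)$ contained in a closed ball ${\mathcal B}$. Then $j$ maps the pair $(\R^l,\R^l\setminus{\mathcal B})$ to $(\R^q,\R^q\setminus\cR)$. Denote by $[j]\in G_l(\cR)$ the image of the generator of $G_l({\mathcal B})\cong{\mathbb Z}$. It does not depend on ${\mathcal B}$. Orientations affect only its sign, and signs are ignored throughout. By (F1), the following rules hold.

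\begin{itemize}
\item[(P1)] If $j$ misses $\cR$, then $[j]=0$.
\item[(P2)] If $j_\tau$, $\tau\in[0,1]$, is a homotopy and $\bigcup_\tau j_\tau^{-1}(\cR)$ is bounded, then $[j_0]=[j_1]$.
\item[(P3)] A continuous map $\Phi$ with $\Phi^{-1}(\cR')\subset\cR$ induces a homomorphism $G_l(\cR)\to G_l(\cR')$ that sends $[j]$ to $[\Phi\circ j]$.
\item[(P4)] The class of $j\times j'$ relative to $\cR\times\cR'$ is the product $[j]\cdot[j']$. If $\cR'$ is a point or a closed ball in $\R^d$, then multiplication by the class of the identity of $\R^d$ is an isomorphism $G_l(\cR)\to G_{l+d}(\cR\times\cR')$.
\end{itemize}

\dfn The {\it index} of a closed set $\cR$ that satisfies~\eqref{Cone} is the class $\iota(\cR)\in G_l(\cR)$ of the map $\bv\mapsto(0,\bv)$. $\square$

\medskip
By (P4), for any positive weights,
\begin{equation}\label{Prod}
\iota(\cR_1\times\dots\times\cR_N)=\iota(\cR_1)\cdots\iota(\cR_N).
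\end{equation}

\lem\label{LemMeet} Let $\cR$ be closed and satisfy~\eqref{Cone}. Let $\cN$ be an $l$-dimensional subspace on which $s$ is negative definite, and let $w_0\in\R^q$. Then $\cN=\{\bu=D\bv\}$ for some $D$, and any affine bijection from $\R^l$ to $w_0+\cN$ represents $\iota(\cR)$. In particular, $w_0+\cN$ meets $\cR$ if $\iota(\cR)\ne0$.

{\bf Proof:} Since $s\ge0$ on $\{\bv=0\}$, the subspace $\cN$ projects bijectively onto the $\bv$-coordinates. Put
\begin{equation}\label{Hom}
j_\tau(\bv):=\tau w_0+(\tau D\bv,\bv),\qquad\tau\in[0,1].
\end{equation}
As $\Lambda^+\succeq0$, one has $s(\tau D\bv,\bv)\le s(D\bv,\bv)\le-\delta'|\bv|^2$ for some $\delta'>0$. Hence $s(j_\tau(\bv))\le-\delta'|\bv|^2+c'(1+|\bv|)$. By~\eqref{Cone}, the sets $j_\tau^{-1}(\cR)$ are uniformly bounded. Now apply (P2) and (P1). $\square$

\medskip
For an input-output subsystem, let $e_x\colon\R^l\to\R^p$ be the restriction of $(\eta,y)\mapsto y-h(x,\eta)$ to $\{\bu=0\}$. Its zero set is bounded, by~\eqref{Cone}.

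\dfn The {\it degree} $\deg\Sigma$ of a live input-output subsystem is the Brouwer degree of $e_x$ on an open ball that contains all its zeros. $\square$

\lem\label{LemIO} For an input-output subsystem, $G_l(\cR(x))\cong\pi^s_{l-p}$, and the index corresponds to an element $\iota(\Sigma)\in\pi^s_{l-p}$ that does not depend on $x$. Products of indices correspond to products in the ring $\pi_*^s$. If $\Sigma$ is live, then $\iota(\Sigma)=\deg\Sigma$. An amplifier is live and has degree $\pm1$.

{\bf Proof:} The homeomorphism $(\eta,y)\mapsto(\eta,y-h(x,\eta))$ carries $\cR(x)$ to $\R^m\times\{0\}$. Its second component is therefore a homotopy equivalence from $(\R^q,\R^q\setminus\cR(x))$ to $(\R^p,\R^p\setminus\{0\})$. It is compatible with Cartesian products and sends the index to $[e_x]$. The zeros of $e_x$ are uniformly bounded along a segment of states, so $[e_x]$ is constant by (P2). For $l=p$ it is the degree, by (F2).

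For an amplifier, use the map $b-g(a)$ in the same way. By Lemma~\ref{LemMeet} with $\cN=\{a=0\}$, the index is sent to the class of $b\mapsto b-g(0)$, which generates $\pi_0^s={\mathbb Z}$. Thus $\pi^s_{l-p}$ is infinite cyclic and generated by $\iota(\Sigma)$. By (F2), $l=p$. $\square$

\subsection{Design of an Obstructing Controller}
A vanishing index will now be converted into an unsolvable network. The first step deforms a bounded part of the subspace $\{\bu=0\}$ so that it misses the constraint set.

\lem\label{LemDetour} Let $\cR$ be closed and satisfy~\eqref{Cone}, with $\iota(\cR)=0$. Put $d:=l+3$ and $r:=l+d$, and identify $\R^q\times\R^d$ with $\R^k\times\R^r$. There is a continuous, compactly supported $\Gamma\colon\R^r\to\R^k\times\R^r$ such that
\begin{equation*}
(0,z)+\Gamma(z)\notin\cR\times\{0\}\qquad\mbox{for all }z\in\R^r .
\end{equation*}

{\bf Proof:} Let $U$ be the complement of $\cR\times\{0\}$. It is open and contains $U':=\R^q\times(\R^d\setminus\{0\})$. By general position, any map into $U$ from a sphere of dimension less than $d$ can be moved into $U'$ by a small homotopy. Since $U'$ is $(d-2)$-connected, so is $U$.

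The map $j(z):=(0,z)$ has class zero relative to $\cR\times\{0\}$, by (P4). By the boundary isomorphism in (F1), its restriction to a large sphere $S^{r-1}$ is stably trivial in $U$. Since $r-1=2(d-2)$, (F3) shows that this restriction is null-homotopic in $U$. Extend it to a map from the enclosed ball into $U$, and continue by $j$ outside the ball. Subtracting $j$ gives $\Gamma$. $\square$

\medskip
The second step implements $\Gamma$ by copies of a fixed amplifier, all in the state $x^a$. A {\it circuit} with input $z$ consists of copies $(a_i,b_i)$, $i=1,\dots,I$. Each $a_i$ is an affine function of $z,b_1,\dots,b_{i-1}$, and the output $o$ is an affine function of $b=(b_1,\dots,b_I)$ alone. Setting $b_i=g(a_i)$ defines the map $o=\Psi(z)$ computed by the circuit. The circuit has {\it certified gain} $\gamma>0$ if there are $\theta_i>0$ and $\delta>0$ such that, with the constant terms of all the affine functions omitted,
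\begin{equation}\label{Gain}
\sum_i\theta_i\left(|a_i|^2-|b_i|^2\right)+\delta|b|^2+|o|^2\le\gamma^2|z|^2\qquad\mbox{for all }z,b .
\end{equation}

\lem\label{LemCircuit} Let $\Gamma\colon\R^r\to\R^{r'}$ be continuous and compactly supported, and let $\rho,\varepsilon>0$. For any amplifier there is a circuit with certified gain $\varepsilon$ such that
\begin{equation*}
|\Psi(z)-\Gamma(z)|\le\varepsilon\ \mbox{ for }|z|\le\rho,\qquad
|\Psi(z)|\le\sup|\Gamma|+\varepsilon+\varepsilon|z|\ \mbox{ for all }z.\quad\square
\end{equation*}

The proof is given in Appendix~\ref{AppProofs}. The two lemmas combine as follows.

\lem\label{LemObstruct} Suppose that $\iota(\cR_1(x_1))\cdots\iota(\cR_N(x_N))=0$ for some states $x_i$. Then, for any amplifier, there is a network that is not solvable and consists of $\Sigma_1,\dots,\Sigma_N$, finitely many copies of the amplifier, and a static admissible controller.

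{\bf Proof:} Let $\cR:=\prod\cR_i(x_i)$ and $s:=\sum s_i$. In this proof, $(\bu,\bv)$ are the scattering coordinates of $(w_1,\dots,w_N)$. By~\eqref{Prod}, Lemma~\ref{LemDetour} provides a map $\Gamma$.

The form $s(w)-|v'|^2$ on $\R^q\times\R^d$ is negative definite on $\{\bu=0\}$ and satisfies~\eqref{Cone} on $\cR\times\{0\}$. Hence there are $\varepsilon_0,\rho>0$ such that $(0,z)+o\notin\cR\times\{0\}$ whenever $|z|\ge\rho$ and $|o|\le\varepsilon_0|z|$. Enlarge $\rho$ so that $\sup|\Gamma|+1\le\varepsilon_0\rho/2$. Put $\tau:=1+\|\Lambda^+\|$, and take $\lambda_->0$ with $\Lambda^-\succeq\lambda_-{\mathbb I}$. Choose $\varepsilon>0$ such that
\begin{equation*}
\varepsilon<\min\{1,\varepsilon_0/2\},\qquad 2\tau\varepsilon^2<\min\{1,\lambda_-\},
\end{equation*}
and such that $\varepsilon$ is less than the distance from $\cR\times\{0\}$ to the compact set $\{(0,z)+\Gamma(z)\mid|z|\le\rho\}$. Treating $|z|\le\rho$ and $|z|\ge\rho$ separately, one sees that the circuit of Lemma~\ref{LemCircuit} satisfies
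\begin{equation}\label{Miss}
(0,z)+\Psi(z)\notin\cR\times\{0\}\qquad\mbox{for all }z .
\end{equation}

Split the circuit output as $o=(o_1,o_2)\in\R^k\times\R^r$, and impose
\begin{equation}\label{Wire}
\bu=o_1,\qquad z=(\bv,0)-o_2 .
\end{equation}
Together with the wiring of the circuit, this expresses $\bu$ and all $a_i$ as affine functions of $(\bv,b)$. It thus defines an affine subspace $\chi_0+\cN$ of the manifest variables of all the subsystems. Its dimension equals the total number of negative eigenvalues. On $\cN$ the constant terms are absent, so~\eqref{Gain} and $|z|^2\le2|\bv|^2+2|o|^2$ give
\begin{align*}
s(\bu,\bv)+\tau\sum_i\theta_i\left(|a_i|^2-|b_i|^2\right)
&\le\|\Lambda^+\||o|^2-\lambda_-|\bv|^2+\tau\left(\varepsilon^2|z|^2-|o|^2-\delta|b|^2\right)\\
&\le-(\lambda_--2\tau\varepsilon^2)|\bv|^2-\tau\delta|b|^2 .
\end{align*}
The total supply rate with weights $1$ and $\tau\theta_i$ is therefore negative definite on $\cN$. By Lemma~\ref{LemMeet}, $\cN$ is the graph of a static controller, which is admissible.

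Take the input $\chi_0$, the states $x_i$, and the state $x^a$ in every amplifier. A solution of the loop equation would have $(\bu,\bv)\in\cR$ and $o=\Psi(z)$. By~\eqref{Wire}, $(\bu,\bv,0)=(0,z)+\Psi(z)$, which contradicts~\eqref{Miss}. $\square$

\subsection{Selection of Solutions: Technical Results}
Two further lemmas lead from the loop equation to trajectories. Let $\Theta$ be the space of pairs $\vartheta=(\bx,\chi)$. A set ${\mathcal C}\subset\Theta$ is called {\it thin} if $\{\chi\mid(\bx,\chi)\in{\mathcal C}\}$ has Lebesgue measure zero for {\it every} $\bx$.

\lem\label{LemSelect} Let $E\colon\R^l\times\Theta\to\R^l$ be continuous. Suppose that each $E(\cdot,\vartheta)$ has a bounded zero set and nonzero degree on large balls, and that the set of $\vartheta$ with infinitely many zeros is thin. Then there are closed thin sets ${\mathcal C}_1,{\mathcal C}_2,\dots$ and a map $\sigma\colon\Theta\to\R^l$ with $E(\sigma(\vartheta),\vartheta)=0$ which is continuous at every point outside $\bigcup_j{\mathcal C}_j$. $\square$

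\lem\label{LemGeneric} Let ${\mathcal C}$ be closed and thin. There is a residual set of inputs $\chi(\cdot)$ such that, for {\it every} locally Lipschitz $\bx(\cdot)$, the set $\{t\ge0\mid(\bx(t),\chi(t))\in{\mathcal C}\}$ has measure zero. $\square$

\medskip
Both proofs can be found in Appendix~\ref{AppProofs}.

\section{Existence Properties of Interconnections}\label{SecMain}
The main result of the paper is the following.

\thm\label{ThmMain} Let ${\mathfrak L}$ be a library of input-output subsystems that satisfy Assumptions~\ref{As1} and~\ref{As2}. Consider the statements:

i) every member of ${\mathfrak L}$ is live and has nonzero degree;

ii) every network over ${\mathfrak L}$ is generically free;

iii) every network over ${\mathfrak L}$ is solvable.

\noindent Then i) $\Rightarrow$ ii) $\Rightarrow$ iii). If ${\mathfrak L}$ contains an amplifier, the three statements are equivalent.

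{\bf Proof:} i) $\Rightarrow$ ii). Fix a network. By liveness, $l=p$ and $k=m$. Define
\begin{equation*}
E(\bv,\bx,\chi):=\big(y_i-h_i(x_i,\eta_i)\big)_{i=1}^N,\qquad\mbox{where }(\eta_i,y_i)_{i=1}^N=\chi+(C\xi+D\bv,\bv).
\end{equation*}
Its zeros are the solutions of~\eqref{Loop}. The homotopy~\eqref{Hom} with $w_0=\chi+(C\xi,0)$ deforms $E(\cdot,\bx,\chi)$ into $e_{x_1}\times\dots\times e_{x_N}$ and keeps the zeros bounded. Its degree is therefore $\pm\prod\deg\Sigma_i\ne0$.

Let $\Pi(\bu,\bv):=\bu-D\bv$, and fix $\bx$. The zeros of $E$ are in bijection with the solutions $\eta$ of
\begin{equation*}
\Pi\big(\eta,h(x,\eta)\big)=C\xi+\Pi\chi ,
\end{equation*}
where $h$ stacks the output maps. The left side is a locally Lipschitz map from $\R^m$ to $\R^m$. By the area formula~\cite[Section 3.3]{evans}, almost every value has finitely many preimages in each ball. The zero set is bounded and $\Pi$ is surjective, so the zero set is finite for almost every $\chi$. Hence Lemma~\ref{LemSelect} applies, and provides $\sigma$ and the sets ${\mathcal C}_j$.

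Let $F(\bx,\chi)$ be the velocity $\dot\bx$ that results from $\bv=\sigma(\bx,\chi)$. It is locally bounded by Lemma~\ref{LemEst}, and continuous at every point outside $\bigcup{\mathcal C}_j$. Put
\begin{equation*}
\hat F(\vartheta):=\bigcap_{\varepsilon>0}\overline{\rm conv}\,\{F(\vartheta')\mid|\vartheta'-\vartheta|<\varepsilon\}.
\end{equation*}
This map is upper semicontinuous with nonempty compact convex values. Therefore $\dot\bx\in\hat F(\bx,\chi(t))$ has a local solution for every continuous input and every initial state~\cite[Section 2.1]{aubin}. The inequality $\nabla\cV^TF\le\gamma_0|\chi|^2$ from~\eqref{Est} passes to $\hat F$. Since $\cV$ is radially unbounded, the solution extends to $\R_+$. It is locally Lipschitz.

Now take $\chi(\cdot)$ in the intersection of the residual sets that Lemma~\ref{LemGeneric} gives for ${\mathcal C}_1,{\mathcal C}_2,\dots$. For almost all $t$, the maps $\sigma$ and $F$ are continuous at $(\bx(t),\chi(t))$, and there $\hat F=\{F\}$. Thus $\dot\bx=F(\bx,\chi)$ almost everywhere. The signal $\bv(t):=\sigma(\bx(t),\chi(t))$ is locally bounded and almost everywhere continuous, hence measurable. This gives the required trajectory.

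ii) $\Rightarrow$ iii) is part of Lemma~\ref{LemEst}.

iii) $\Rightarrow$ i), when ${\mathfrak L}$ contains an amplifier. Let $\Sigma\in{\mathfrak L}$ violate i). If $l<p$, or if $l=p$ and $\deg\Sigma=0$, then $\iota(\Sigma)=0$ by Lemma~\ref{LemIO} and (F2). If $l>p$, then $\iota(\Sigma)^N=0$ for some $N$, by Nishida's theorem (F4). In each case, Lemma~\ref{LemObstruct} gives a network over ${\mathfrak L}$ that is not solvable. $\bullet$

\rmk All trajectories satisfy the ${\mathcal L}_2$ bound obtained by integrating~\eqref{Est}. Uniqueness is not asserted. The proof of i) $\Rightarrow$ ii) is unchanged if $\chi$ is confined to a subspace that $\Pi$ maps onto $\R^k$. It thus covers the structure of~\cite{polushin}, where $\chi$ is added only to $\eta$, whenever the controller output is determined by $y$ and $\xi$. The converse refers to the structure~\eqref{Net} and to all admissible controllers. The controller in Lemma~\ref{LemObstruct} is not claimed to arise from the particular procedure of~\cite{polushin}. $\square$

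\medskip
The index also determines exactly how far one can go with subsystems that are not live.

\thm\label{ThmScale} Fix an amplifier, and let all subsystems satisfy Assumptions~\ref{As1} and~\ref{As2}.

i) Let $\Sigma_1,\dots,\Sigma_N$ be input-output subsystems. The networks that consist of $\Sigma_1,\dots,\Sigma_N$ and any number of copies of the amplifier are all solvable if and only if $\iota(\Sigma_1)\cdots\iota(\Sigma_N)\ne0$ in $\pi^s_*$.

ii) For every $N$ there is a memoryless, globally Lipschitz input-output subsystem $\Sigma$, which is not live, with the following property. Every network made of at most $N$ copies of $\Sigma$ and any number of copies of the amplifier is solvable, but some network with more copies of $\Sigma$ is not.

{\bf Proof:} Amplifiers have index $\pm1$, so sufficiency in i) follows from~\eqref{Prod} and Lemma~\ref{LemMeet}. Necessity is Lemma~\ref{LemObstruct}.

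For ii), (F5) gives $j>0$ and $\alpha\in\pi_j^s$ with $\alpha^N\ne0$. Represent $\alpha$ by a smooth map $\psi\colon S^{m-1}\to S^{p-1}$ with $m=p+j$, and let
\begin{equation}\label{Homog}
y=h(\eta):=|\eta|\,\psi(\eta/|\eta|),\quad h(0):=0,\qquad s=|y|^2-|\eta|^2 .
\end{equation}
Then $s=0$ on the graph of $h$, the subspace $\{\bu=0\}$ is $\{y=0\}$, and $e_x=-h$. Thus $l=m>p$ and $\iota(\Sigma)=\pm\alpha$. The claim follows from i) and (F4). $\bullet$

\medskip
In modular design, often only the supply rate of a subsystem is known. The next result says when this is enough. Write $s=\eta^TW_{11}\eta+2y^TW_{21}\eta+y^TW_{22}y$.

\thm\label{ThmSupply} Let $n_-(W)=p$. If $W_{22}\preceq0$, then every input-output subsystem that satisfies Assumptions~\ref{As1} and~\ref{As2} with this supply rate has degree $\pm1$. Otherwise, some memoryless Lipschitz subsystem with this supply rate has degree zero.

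{\bf Proof:} Let $W_{22}\preceq0$, and let $x_*$ minimize $V$. Then $\nabla V(x_*)=0$, so $s(\eta,h(x_*,\eta))\ge0$ for all $\eta$. We first find a linear map with the same property. With $\dagger$ denoting the pseudoinverse, put
\begin{equation*}
S:=({\mathbb I}-W_{22}W_{22}^\dagger)W_{21},\qquad T:=W_{11}-W_{21}^TW_{22}^\dagger W_{21},\qquad Z:={\mathbb I}-S^\dagger S .
\end{equation*}
For $y=-W_{22}^\dagger W_{21}\eta+y_0$ with $y_0\in\ker W_{22}$, one has $s=\eta^TT\eta+2y_0^TS\eta$. If $S\eta=0$, then $\eta^TT\eta=\max_ys(\eta,y)\ge0$. Hence $ZTZ\succeq0$. The vector $y_0:=-\frac12(S^\dagger)^TT({\mathbb I}+Z)\eta$ lies in the range of $S$, which is contained in $\ker W_{22}$. This choice defines a linear map $y=H\eta$ with
\begin{equation*}
s(\eta,H\eta)=\eta^TT\eta-\eta^T({\mathbb I}+Z)T({\mathbb I}-Z)\eta=\eta^TZTZ\eta\ge0 .
\end{equation*}
Since $s$ is concave in $y$, it is nonnegative on the graph of $(1-\tau)h(x_*,\cdot)+\tau H$ for all $\tau\in[0,1]$. None of these graphs contains a nonzero point of $\{\bu=0\}$. Thus $e_{x_*}$ has the same degree as the restriction of $y-H\eta$ to $\{\bu=0\}$. This restriction is an injective linear map between spaces of dimension $p$, so its degree is $\pm1$.

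Now suppose $\bar y^TW_{22}\bar y>0$ for some $\bar y$. Choose $M>0$ such that $s(\eta,t\bar y)\ge0$ for all $t\ge M|\eta|$, and put $h(\eta):=M|\eta|\bar y$. If $y-h(\eta)=t\bar y$ with $t\ge0$, then $s(\eta,y)\ge0$. Hence $e_x$ takes no value on this ray away from the origin. On a sphere it is therefore linearly homotopic, without zeros, to the constant $-\bar y$. Its degree is zero. $\bullet$

\medskip
A network is generally multivalued, and so is not an input-output subsystem. Iterative design therefore needs a form of condition i) in Theorem~\ref{ThmMain} that applies to all subsystems.

\dfn A subsystem is {\it linked} if $\iota(\cR(x))$ has infinite order for every $x$. $\square$

\medskip
By (F2), this says that the subspace $\{\bu=0\}$ defines a nonzero class in the ordinary homology group $H_l(\R^q,\R^q\setminus\cR(x);{\mathbb Q})$. By Lemma~\ref{LemIO}, an input-output subsystem is linked if and only if it is live and has nonzero degree.

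\thm\label{ThmClosure} Let all subsystems satisfy Assumptions~\ref{As1} and~\ref{As2}.

i) Every network of linked subsystems is solvable.

ii) In such a network, keep any subvectors $\bar\chi$ of $\chi$ and $\bar\zeta$ of $\zeta$ as manifest variables, and set the rest of $\chi$ to zero. The result is a linked subsystem that satisfies Assumptions~\ref{As1} and~\ref{As2}, with supply rate $\gamma_0|\bar\chi|^2-\frac\delta2|\bar\zeta|^2$.

iii) If $\Sigma$ is not linked, then some network made of one copy of $\Sigma$ and of memoryless live input-output subsystems of nonzero degree is not solvable.

{\bf Proof:} i) By (F2) and the K\"unneth formula over ${\mathbb Q}$, a product of classes of infinite order has infinite order. Apply~\eqref{Prod} and Lemma~\ref{LemMeet}.

ii) Closedness and both assumptions follow from Lemma~\ref{LemEst}, which bounds the discarded variables. Fix $\bx$. Let $\bar\cR$ be the new constraint set, and let $\cR:=\prod\cR_i(x_i)$. Let ${\mathcal B}$ be the closed unit ball in the space of discarded components of $\zeta$. Define
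\begin{equation*}
\Phi(\bar\chi,\bar\zeta,t):=(\chi+\zeta,\ \Pi\zeta-C\xi),\qquad\mbox{where }\chi=(\bar\chi,0),\quad\zeta=\big(\bar\zeta,\ \bar c(\bx)(1+|\bar\chi|)\,t\big).
\end{equation*}
A point is mapped into $\cR\times\{0\}$ exactly when $(\chi,\zeta)$ satisfies the loop equation. Hence $\Phi^{-1}(\cR\times\{0\})\subset\bar\cR\times{\mathcal B}$, by Lemma~\ref{LemEst}. Under (P4), $\iota(\bar\cR)$ corresponds to the class of $(\bar\zeta,t)\mapsto(0,\bar\zeta,t)$. By (P3), $\Phi$ sends this to the class of $\zeta\mapsto(\zeta,\Pi\zeta-C\xi)$. In the coordinates $\bv$ and $e:=\Pi\zeta-C\xi$, the latter map is the member $\tau=1$ of the homotopy
\begin{equation*}
(\bv,e)\mapsto\big((\tau(e+D\bv+C\xi),\bv),\ e\big),\qquad\tau\in[0,1].
\end{equation*}
This homotopy meets $\cR\times\{0\}$ only where $e=0$, and there $\bv$ is bounded as in Lemma~\ref{LemMeet}. At $\tau=0$, its class corresponds to $\iota(\cR)$ under (P4). Thus a homomorphism sends $\iota(\bar\cR)$ to $\iota(\cR)$. Since the latter has infinite order, so does the former.

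iii) Let $M\iota(\cR(x))=0$ with $M\ge1$. Take the subsystem~\eqref{Homog} with $m=p=2$ and $\psi(\omega)=\omega^M$ on the complex unit circle. It is live and has degree $\pm M$, so the product of its index with $\iota(\cR(x))$ vanishes. Apply Lemma~\ref{LemObstruct} with the amplifier~\eqref{Dz}. $\bullet$

\rmk By Lemma~\ref{LemMeet}, part ii) also holds for any other valid supply rate that is negative definite on $\{\bar\chi=0\}$ and has exactly $\dim\bar\zeta$ negative eigenvalues. The supply rates produced in~\cite{polushin} are of this kind. Thus the iterative design of~\cite{polushin}, started from linked subsystems, is solvable at every step. Theorem~\ref{ThmClosure} concerns solvability only, and makes no claim about Carath\'eodory trajectories. $\square$

\section{Examples}\label{SecExamples}
\subsection{Liveness and Realizability Are Not Sufficient}
Consider $y=3|\eta|$ with $s=4(\eta+y)^2-(\eta-y)^2$. On the graph, $s=60\eta^2$ for $\eta\ge0$ and $s=0$ for $\eta\le0$. The eigenvalues of $W$ are $8$ and $-2$, with eigenvectors $(1,\pm1)/\sqrt2$. Hence all three assumptions of~\cite{polushin} hold.

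Connect two copies by any admissible controller with $\theta_1=\theta_2$, and add $\chi\in\R^2$ to the inputs only, as in~\cite{polushin}. Admissibility gives $\|D\|<1/2$. The vectors $U:=\eta+y$ and $Y:=\eta-y$ in $\R^2$ satisfy $U\ge0$ componentwise and $|Y|\le2|U|$. The loop equation reads
\begin{equation}\label{Ex1}
U-DY=({\mathbb I}-D)\chi+\sqrt2\,C\xi .
\end{equation}
Suppose both entries of the right side are negative. Then $(1-2\|D\|)|U|^2\le U^T(U-DY)\le0$, so $U=Y=0$, which contradicts~\eqref{Ex1}.

Choose a continuous $\chi\in{\mathcal L}_2$ with $({\mathbb I}-D)\chi(n)=-(n,n)^T$ for all positive integers $n$. Along any trajectory, $\xi$ is bounded by~\eqref{Est}. Thus~\eqref{Ex1} has no solution on an interval around $t=n$ when $n$ is large. This input has no trajectory on $\R_+$ from any initial state. The inequalities of~\cite{polushin} remain valid, but $\chi$ is not a free variable of the interconnection.

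\subsection{Three Copies, but Not Four}
Let $\eta=(\eta_1,\eta_2)\in{\mathbb C}^2=\R^4$, and consider
\begin{equation*}
y=h(\eta)=\frac{\left(|\eta_1|^2-|\eta_2|^2,\ 2\eta_1\bar\eta_2\right)}{|\eta|}\in\R^3,\qquad s=|y|^2-|\eta|^2 .
\end{equation*}
This is~\eqref{Homog} for the Hopf map. By (F5) and Theorem~\ref{ThmScale}, every network made of at most three copies and any number of tunnel diodes is solvable. Some network with four copies is not.

The same subsystem shows that Theorem~\ref{ThmMain} needs the amplifier. Hopf fibers over two points at angular distance $\phi$ lie everywhere at angular distance $\phi/2$ from each other. By the law of cosines, $y\mapsto h^{-1}(y)$ is therefore $1$-Lipschitz in the Hausdorff metric. For copies of this subsystem alone, the loop equation has the form $\eta_i\in h^{-1}((D\eta+c)_i)$, and $D$ is a strict contraction in the norm $(\sum\theta_i|\cdot|^2)^{1/2}$. A set-valued contraction with nonempty compact values on a complete metric space has a fixed point~\cite{nadler}. All these networks are thus solvable, although the subsystem is not live.

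\subsection{Exceptional Inputs Occur}
Let $\omega\colon\R\to\R$ be continuous and nowhere differentiable. For $x\in\R^2$, let $\varrho(x)$ be the distance from $x$ to the curve $x_1=\omega(x_2)$, truncated at $1/2$ and given the sign of $x_1-\omega(x_2)$. Consider the locally Lipschitz subsystem
\begin{equation*}
y=\varphi_0(\eta-\varrho(x)),\qquad\dot x=\min\{\eta^2,1\}\,\big(2y-1,\ y(1-y)\big).
\end{equation*}
Here $|y|\le2|\eta|/3$ and $|\dot x|\le\min\{\eta^2,1\}$. Assumptions~\ref{As1} and~\ref{As2} hold with $V=\sqrt{1+|x|^2}/18$ and $s=\eta^2/2-y^2$. The subsystem is live and has degree $\pm1$, by Theorem~\ref{ThmSupply}.

The admissible controller $\bu=\bv$ and a constant input give $\eta=y+1$. The loop equation forces $y=0$ where $\varrho>0$, and $y=1$ where $\varrho<0$. Off the curve, $x_2$ is therefore constant and $x_1$ moves toward the curve. Hence a trajectory that starts on the curve stays on it.

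If $\dot x_2>0$ at a point where $x(\cdot)$ is differentiable, then $x_1=\omega(x_2)$ would make $\omega$ differentiable there. Thus $x_2$ is constant, and so is $x_1$. This requires $y=1/2$, and then $\dot x_2=1/4$, a contradiction. The residual set in Theorem~\ref{ThmMain} therefore cannot be replaced by the set of all continuous inputs.

\section{Conclusions}\label{SecConcl}
The existence of trajectories in scattering-based networks of arbitrary size has been studied for finite-dimensional subsystems under Assumptions~\ref{As1} and~\ref{As2}. For input-output subsystems, liveness and a nonzero degree give global trajectories for generic continuous inputs. Both conditions are necessary when the library contains an amplifier. The degree condition is automatic exactly when $W_{22}\preceq0$, which includes passive and finite-gain subsystems. For the other live supply rates, it is additional information that a modular design has to carry, and Theorem~\ref{ThmClosure} shows that it needs to be verified only for the initial subsystems. Infinite-dimensional subsystems, and the characterization of libraries without an amplifier, are not covered by these results.

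\appendices
\section{Proofs}\label{AppProofs}
\subsection{Proof of Lemma~\ref{LemCircuit}}
Three rules follow from~\eqref{Gain}. Certified gains multiply in a cascade: add $\gamma_2^2$ times the inequality of the first circuit to that of the second. Scaling the input or the output by a positive number scales the gain by that number. Applying one scalar circuit to each coordinate preserves the gain.

Since $g$ is not $1$-Lipschitz, there are a point $a_0$ and unit vectors $e,e'$ such that $\varphi(t):=e'^Tg(a_0+te)$ is not $1$-Lipschitz. By~\eqref{Cone}, $|g(a)|-|a|$ is bounded above, so $|\varphi(t)|\le|t|+c_0$. A polynomial with this bound is $1$-Lipschitz, so $\varphi$ is not a polynomial. Choose $\varepsilon'>0$ such that $|z-z'|\le\varepsilon'$ implies $|\Gamma(z)-\Gamma(z')|\le\varepsilon/2$.

{\it Step 1.} We show that there is $K\ge\rho+\varepsilon'$ such that, for every $\gamma>0$, some circuit $J\colon\R^r\to\R^r$ has certified gain $\gamma$ and satisfies
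\begin{equation}\label{Jprop}
|J(z)-z|\le\varepsilon'\ \mbox{ for }|z|\le\rho,\qquad|J(z)|\le K+\gamma|z|\ \mbox{ for all }z .
\end{equation}
It is essential that $K$ does not depend on $\gamma$.

Let $\tilde\varphi(t):=\int\varphi(t+t')\,d{\mathfrak m}(t')$, where ${\mathfrak m}$ is a probability measure with a smooth density supported in $[-1,1]$. If ${\mathfrak m}$ is concentrated near zero, then $\tilde\varphi$ is not $1$-Lipschitz. Thus $\lambda:=\tilde\varphi'(t_0)$ has $|\lambda|>1$ for some $t_0$. Fix $\mu\in(1,|\lambda|)$, put $\kappa:=\mu/|\lambda|<1$, and define
\begin{equation}\label{Qdef}
Q(t):=\frac\mu\lambda\left(\int\varphi(t_0+t+t')\,d{\mathfrak m}(t')-\tilde\varphi(t_0)\right).
\end{equation}
There are $c_1,c_2>0$ with $|Q(t)|\le\kappa|t|+c_1$ for all $t$, and $|Q(t)-\mu t|\le c_2t^2$ for $|t|\le1$. Thus $Q$ expands near the origin and contracts at infinity.

We use the estimate behind the classical Poincar\'e--Koenigs linearization. Put $\tau_j:=\mu^{n-j}Q^j(\mu^{-n}\tau)$ for $0\le j\le n$, where $Q^j$ is the $j$-th iterate. As long as $|\tau_j|\le1$,
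\begin{equation*}
|\tau_{j+1}-\tau_j|\le c_2\,\mu^{j-n-1}\tau_j^2 .
\end{equation*}
Let $c_3:=4c_2/(\mu-1)$ and $|\tau|\le\min\{1/2,1/c_3\}$. Induction gives $|\tau_j|\le2|\tau|$ and $|\tau_n-\tau|\le c_3\tau^2$. Consequently, for one sufficiently small $\nu>0$ and all $n\ge1$, the function $J_n(t):=\nu^{-1}Q^n(\nu\mu^{-n}t)$ satisfies
\begin{equation}\label{Jn}
|J_n(t)-t|\le\frac{\varepsilon'}{2\sqrt r}\ \mbox{ for }|t|\le\rho,\qquad
|J_n(t)|\le\frac{c_1}{\nu(1-\kappa)}+\mu^{-n}|t|\ \mbox{ for all }t.
\end{equation}

Given $\gamma$, fix $n$ with $\mu^{-n}\le\gamma$. Replace the integral in~\eqref{Qdef} by a finite average over points $t'_i\in[-1,1]$ with positive weights $\theta_i$ of sum one. The resulting function $\hat Q$ obeys $|\hat Q(t)|\le\kappa|t|+c_1$, where $c_1$ can be taken independent of the average. It can be made arbitrarily close to $Q$ on any compact set. Hence~\eqref{Jn} holds for $\hat Q$, with the first bound doubled.

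The function $\hat Q$ is computed by a circuit with $a_i=a_0+(t_0+t+t'_i)e$. With constants omitted, $|a_i|=|t|$ and $|o|^2\le\kappa^2\sum\theta_i|b_i|^2$. Thus~\eqref{Gain} holds with gain $1$ and $\delta=(1-\kappa^2)\min\theta_i$. The scaled $n$-fold cascade has certified gain $\mu^{-n}$. Applying it to each coordinate gives~\eqref{Jprop}, with
\begin{equation*}
K:=\max\left\{\rho+\varepsilon',\ \frac{\sqrt r\,c_1}{\nu(1-\kappa)}\right\}.
\end{equation*}

{\it Step 2.} For a continuous $\varphi$ that is not a polynomial, linear combinations of the functions $z\mapsto\varphi(\alpha^Tz+\beta)$ approximate every continuous function uniformly on compact sets~\cite{leshno}. Hence there is a one-layer circuit $\Psi_0$ with $|\Psi_0-\Gamma|\le\varepsilon/2$ on the ball of radius $2K$. Taking large weights in~\eqref{Gain} shows that it has a finite certified gain $M$. Since $\varphi$ grows at most linearly, $M$ can be enlarged so that $|\Psi_0(z)|\le M|z|$ for $|z|\ge2K$.

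{\it Step 3.} Take $J$ with $\gamma:=\varepsilon/(2M)$, and put $\Psi:=\Psi_0\circ J$. Its certified gain is at most $\varepsilon$. For $|z|\le\rho$ one has $|J(z)|\le K$, so
\begin{equation*}
|\Psi(z)-\Gamma(z)|\le\varepsilon/2+|\Gamma(J(z))-\Gamma(z)|\le\varepsilon .
\end{equation*}
For any $z$ with $|J(z)|\le2K$, one has $|\Psi(z)|\le\sup|\Gamma|+\varepsilon$. If $|J(z)|>2K$, then~\eqref{Jprop} gives $|J(z)|\le2\gamma|z|$, and so $|\Psi(z)|\le\varepsilon|z|$. $\square$

\subsection{Proof of Lemma~\ref{LemSelect}}
We construct countable families ${\mathcal O}_j$ of pairwise disjoint open subsets of $\Theta$, such that the complement ${\mathcal C}_j$ of their union is thin. Each $O\in{\mathcal O}_j$, $j\ge1$, carries an open ball ${\mathcal B}_O\subset\R^l$ of radius at most $2^{-j}$. For $\vartheta\in O$, the map $E(\cdot,\vartheta)$ has no zero on the boundary of ${\mathcal B}_O$ and has nonzero degree on ${\mathcal B}_O$. Start from ${\mathcal O}_0:=\{\Theta\}$ and ${\mathcal B}_\Theta:=\R^l$.

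Let $O\in{\mathcal O}_j$, and let $\vartheta\in O$ have finitely many zeros. By additivity of the degree, some zero in ${\mathcal B}_O$ has nonzero local degree. Center at it a ball ${\mathcal B}'$ of radius at most $2^{-j-1}$, whose closure lies in ${\mathcal B}_O$ and contains no other zero. By continuity, there is an open ball $O'\subset O$ around $\vartheta$ on which no zero reaches the boundary of ${\mathcal B}'$. The degree on ${\mathcal B}'$ is constant on $O'$.

Countably many such balls $O'_1,O'_2,\dots$ cover the points of $O$ that have finitely many zeros. Remove from each the closures of its predecessors, and keep its ball ${\mathcal B}'$. The resulting sets, for all $O\in{\mathcal O}_j$, form ${\mathcal O}_{j+1}$. A point lost in this step either has infinitely many zeros or lies on one of countably many spheres. Spheres are thin, so ${\mathcal C}_{j+1}$ is thin.

If $\vartheta$ lies in no ${\mathcal C}_j$, its balls are nested and shrink to a point $\sigma(\vartheta)$. Each of them contains a zero, so this point is a zero. Otherwise, take the last $j$ for which $\vartheta$ lies in some $O\in{\mathcal O}_j$, and let $\sigma(\vartheta)$ be any zero in ${\mathcal B}_O$. Then $\sigma(O)\subset{\mathcal B}_O$ for every $O$ in every family. A point outside $\bigcup{\mathcal C}_j$ thus has, for each $j\ge1$, a neighborhood on which $\sigma$ oscillates by at most $2^{1-j}$. $\square$

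\subsection{Proof of Lemma~\ref{LemGeneric}}
For a positive integer $K$, let ${\mathcal X}_K$ be the set of $K$-Lipschitz paths on $[0,K]$ that are bounded by $K$. It is compact in the uniform norm. Let ${\mathcal U}_K$ be the set of inputs such that, for every $\bx(\cdot)\in{\mathcal X}_K$, the path $(\bx,\chi)$ spends time less than $1/K$ in ${\mathcal C}$. Every input in $\bigcap_K{\mathcal U}_K$ has the required property, because a locally Lipschitz path, held constant after a given time, belongs to ${\mathcal X}_K$ for all large $K$. It remains to show that ${\mathcal U}_K$ is open and dense.

Let $\chi_n\to\chi$ with $\chi_n\notin{\mathcal U}_K$, and let $\bx_n\in{\mathcal X}_K$ be paths that violate the bound. Pass to a subsequence with $\bx_n\to\bx$. Since ${\mathcal C}$ is closed, Fatou's lemma shows that $(\bx,\chi)$ spends time at least $1/K$ in ${\mathcal C}$. Hence ${\mathcal U}_K$ is open.

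For density, fix $\chi$. Let $\omega$ be a continuous $1$-periodic curve whose values over one period are uniformly distributed on a small cube centered at the origin. A measure-preserving Peano curve, traversed forward and backward, has this property. Put $\chi_n(t):=\chi(t)+\omega(nt)$.

Suppose that no $\chi_n$ lies in ${\mathcal U}_K$, and choose $\bx_n\to\bx$ along a subsequence as before. By periodic averaging, the occupation measures of $(\bx_n,\chi_n)$ on $[0,K]$ converge weakly to the image of $dt\,d\tau$ on $[0,K]\times[0,1]$ under
\begin{equation*}
(t,\tau)\mapsto\big(\bx(t),\ \chi(t)+\omega(\tau)\big).
\end{equation*}
Since ${\mathcal C}$ is closed, the limit measure gives it mass at least $1/K$. Since ${\mathcal C}$ is thin, Fubini's theorem shows that this mass is zero, a contradiction. The cube is arbitrarily small, so ${\mathcal U}_K$ is dense. $\square$

\section{On Stable Homotopy Groups}\label{AppTop}
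The following published results are used. For (F1)--(F3), see~\cite{hatcher,switzer}; the finiteness statement in (F2) is due to Serre~\cite{serre}.

(F1) Stable homotopy $\pi^s_*(Y,A)$ is a generalized homology theory on pairs. For open $A\subset Y$ and $A'\subset Y'$, it has a natural, bilinear, associative product
\begin{equation*}
\pi^s_i(Y,A)\times\pi^s_j(Y',A')\to\pi^s_{i+j}\big(Y\times Y',\ (A\times Y')\cup(Y\times A')\big).
\end{equation*}
If ${\mathcal B}\subset\R^d$ is a point or a closed ball, then $\pi^s_j(\R^d,\R^d\setminus{\mathcal B})\cong\pi^s_{j-d}$. Multiplication by the generator for $j=d$ is the suspension isomorphism. On such pairs, the product agrees up to sign with that of the ring $\pi^s_*$. If $Y$ is contractible and $A$ is nonempty, the boundary map identifies $\pi^s_j(Y,A)$ with the reduced group $\tilde\pi^s_{j-1}(A)$.

(F2) The group $\pi^s_j$ is zero for $j<0$ and finite for $j>0$. The Brouwer degree gives $\pi_0^s\cong{\mathbb Z}$. The Hurewicz map $\pi^s_*(Y,A)\otimes{\mathbb Q}\to H_*(Y,A;{\mathbb Q})$ is an isomorphism that preserves products.

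(F3) (Freudenthal.) If $U$ is $c$-connected, $c\ge1$, and has the homotopy type of a CW complex, then $\pi_j(U)\to\tilde\pi^s_j(U)$ is an isomorphism for $j\le2c$. Open subsets of Euclidean spaces have such a homotopy type.

(F4) (Nishida~\cite{nishida}.) Every element of $\pi^s_j$ with $j>0$ is nilpotent in $\pi^s_*$.

(F5) The class of the Hopf map $S^3\to S^2$ in $\pi_1^s$ has nonzero cube, and $\pi^s_4=0$~\cite{toda62}. For every odd prime $\ell$, there is an element $\beta_1\in\pi^s_{2\ell(\ell-1)-2}$ with $\beta_1^{\ell-1}\ne0$~\cite{toda59}.

\end{document}
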